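# Predictor Versus Dynamical State Feedback for Linear Input Delay Systems: The Worst-Case Loss in $\mathcal L^2$ Gain Is a Factor $2n+O(1)$

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much disturbance attenuation can be gained by replacing a predictor controller with an arbitrary causal controller. The plant is linear and stabilizable, with $n$ states, one input delay, and a regulated output free of delayed states and distributed delays. A predictor gain obtained from one delay-free Riccati equation attains the optimal $\mathcal L^2$ gain up to the factor $2n+4$, for every delay and any number of inputs and outputs. No factor below $2n$ is possible. For plants without exponentially unstable modes, the worst-case factor is $\frac2\pi\ln n+O(1)$. For $n\ge3$, both gaps are realized by parameterized linear dynamical state feedbacks (LDSFs). With one control input and one disturbance, adding $k$ controller states to the predictor changes the worst-case factor to $\Theta(1+n/(k+1))$. Under measurement feedback, the modified Smith predictor with a primary controller of order $n$ has worst-case factor $\Theta(n)$ relative to all linear time-invariant controllers.**

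## I. Introduction

The usual way to control the input delay system (IDS)

$$
\begin{aligned}
\dot x(t)&=Ax(t)+Bu(t-r)+Dw(t),\\
z(t)&=Cx(t)+Eu(t-r)+D_3w(t)
\end{aligned}\tag{1}
$$

is the predictor controller (PC) [2]

$$
u(t)=K\hat x(t),\qquad \hat x(t):=\mathsf e^{Ar}x(t)+\int_{-r}^0\mathsf e^{-A\tau}Bu(t+\tau)\,\mathsf d\tau, \tag{2}
$$

with $A+BK$ Hurwitz. A version that is safe under quadrature [3] is

$$
\dot u(t)=(KB+X)u(t)+(KA-XK)\hat x(t) \tag{3}
$$

with $X$ Hurwitz. Feng, Zhang and Wei [1] argued that this structure is restrictive when $w$ must be attenuated. They enlarged it to the parameterized LDSF

$$
\dot u(t)=K_1\chi(t)+K_2\chi(t-r)+\int_{-r}^0\widetilde K_3(\tau)\chi(t+\tau)\,\mathsf d\tau, \tag{4}
$$

where $\chi=[x^\top\ u^\top]^\top$ and the entries of $\widetilde K_3$ are exponential polynomials. In their example, several hundred semidefinite programs lower the certified gain of an initial PC from 1.39 to 0.96. This raises the question of how much any enlargement of (3) can achieve over the *best* PC.

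The standard predictor structure is optimal for $\mathcal H^2$ and $\mathcal L^1$ objectives [4], [5], but not for $\mathcal H^\infty$. The $\mathcal H^\infty$ problem was solved by Tadmor [6], Meinsma and Zwart [7], Mirkin [8], and Kojima and Ishijima [9], among others, using kernels that depend on the cost and on the performance level. Zhong [11] proposed keeping the predictor of the plant and accepting some loss. Splitting the closed loop into a finite impulse response and a delayed part [10], [11] bounds that loss additively, by a quantity that depends on the plant and may grow exponentially with $r$. To our knowledge, no bound on the ratio that is uniform over plants and delays has been given.

This note finds the worst-case ratio.

- Over all IDSs (1) of order $n$, it lies between $2n$ and $2n+4$.
- If $A$ has no eigenvalue in the open right half-plane, it is $\frac2\pi\ln n+O(1)$. The chain of integrators is extremal up to the $O(1)$ term.
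- If the real parts of the eigenvalues are at most $\theta/r$, it has order $\min\{n,\ln(1+n+\theta)\}$.

The upper bounds hold against nonlinear, time-varying controllers that measure $w$. For $n\ge3$, the lower bounds already hold against (4). We also determine the order of the loss when the predictor drives a dynamical controller, and under measurement feedback.

The main step is a comparison with a delay-free plant whose disturbance matrix is averaged over half of the delay. Several analytic tools are borrowed. Bounding an impulse response by the trace norm of a Hankel operator goes back to [12], [13]. The logarithmic estimate adapts Landau's argument for partial sums [14] and uses an inequality of Kós [15]. The bound for dynamical controllers uses theorems of Peller [19] and Pekarskiĭ [20].

Section II formulates the problem, Section III states the results, and Section IV constructs the extremal plants. The remaining proofs are in the Appendix.

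**Notation:** $|\cdot|$ is the Euclidean or spectral norm, $\|\cdot\|$ is the $\mathcal L^2$ or operator norm, and $\|\cdot\|_\infty$ is the supremum on the imaginary axis. We write $\partial=\mathsf d/\mathsf dt$, $\mathsf j=\sqrt{-1}$ and $y_+=\max\{y,0\}$. Signals vanish for $t<0$. The Hankel operator of $\eta\in\mathcal L^1[0,\infty)$ has kernel $\eta(x+y)$ on $\mathcal L^2[0,\infty)$. By Nehari's theorem [19], its norm is the distance in $\|\cdot\|_\infty$ from $\int_0^\infty\eta(\sigma)\mathsf e^{s\sigma}\mathsf d\sigma$ to $\mathcal H^\infty$. A proper rational function of degree $i$ with all poles in $\operatorname{Re}s>0$ has a nearest point in $\mathcal H^\infty$ that is rational of degree at most $i$ [22].

## II. Problem Formulation

In (1), let $x\in\mathbb R^n$, $u\in\mathbb R^p$, $w\in\mathbb R^q$, $z\in\mathbb R^m$ and $r>0$. Initial conditions are zero and $(A,B)$ is stabilizable. We put $v(t):=u(t-r)$. Since $\|v\|=\|u\|$, a separate penalty on $u(t)$ is covered by (1). Define

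$$
\ell:=r/2,\qquad \alpha:=\max_{\lambda\in\operatorname{spec}A}(\operatorname{Re}\lambda)_+,\qquad
\Lambda:=\min\Big\{2n,\ \tfrac1\pi\ln\big(n^2(1+\alpha r)\big)+8\Big\}. \tag{5}
$$

### A. Three Performance Levels

*Definition 1:* A *strategy* is a causal map $w\mapsto u$ on $\mathcal L^2[0,\infty)$, not necessarily linear or time-invariant, such that $\|x\|+\|u\|\le c\|w\|$ for some $c$. Its *gain* is $\sup_{w\ne0}\|z\|/\|w\|$.

Let $\gamma_\star$ be the infimum of the gain over all strategies. Let $\gamma_{\rm ldsf}$ be the infimum over exponentially stabilizing controllers (4), and $\gamma_{\rm pc}$ the infimum over controllers (2) and (3).

### B. Closed-Loop System Under Prediction

For every input, variation of constants gives

$$
\dot{\hat x}=A\hat x+Bu+\mathsf e^{Ar}Dw,\qquad x(t)=\hat x(t-r)+\int_0^r\mathsf e^{A\tau}Dw(t-\tau)\,\mathsf d\tau. \tag{6}
$$

Under (3), the signal $\varsigma=u-K\hat x$ obeys $\dot\varsigma=X\varsigma-K\mathsf e^{Ar}Dw$. For $X=-\mu I$, the gain from $w$ to $\varsigma$ is $O(1/\mu)$. This remains true if a disturbance $D_2w$ enters the controller, as in [1]. Hence the gain of (3) tends to that of (2) as $\mu\to\infty$. Since (3) has the form (4),

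$$
\gamma_\star\le\gamma_{\rm ldsf}\le\gamma_{\rm pc}.
$$

We study $\rho(n,\theta)$, the least number such that $\gamma_{\rm pc}\le\rho(n,\theta)\gamma_\star$ for all IDSs (1) of order $n$ with $\alpha r\le\theta$. Here $0\le\theta\le\infty$.

## III. Performance of Predictor Feedback

We need the necessity part of the delay-free full-information theorem, in the form that allows arbitrary causal controllers.

*Lemma 1 ([17, Ch. 3], [18, Ch. 13]):* Consider $\dot{\bar x}=A\bar x+Bv+\bar D\bar w$, $\bar z=C\bar x+Ev$ with zero initial state. Let $(A,B)$ be stabilizable and let $[C\ \ E]$ have full column rank. Suppose that a causal map $\bar w\mapsto v$ yields $\bar x,v\in\mathcal L^2$ and $\|\bar z\|\le\beta_0\|\bar w\|$ for all $\bar w\in\mathcal L^2$. Then for each $\beta>\beta_0$ there is $P\succeq0$ such that

$$
\begin{gathered}
A^\top P+PA+C^\top C+\beta^{-2}P\bar D\bar D^\top P-K^\top E^\top EK=0,\\
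K:=-(E^\top E)^{-1}(B^\top P+E^\top C),
\end{gathered}\tag{7}
$$

and $A+BK+\bar DF$ is Hurwitz, where $F:=\beta^{-2}\bar D^\top P$.

The first main result is proved in Appendix B.

*Theorem 1:* Every IDS (1) with $(A,B)$ stabilizable satisfies

$$
\gamma_{\rm pc}\le(\Lambda+4)\gamma_\star=\min\Big\{2n+4,\ \tfrac2\pi\ln n+\tfrac1\pi\ln(1+\alpha r)+12\Big\}\gamma_\star. \tag{8}
$$

Suppose in addition that $[C\ \ E]$ has full column rank. For any $\gamma>\gamma_\star$, equation (7) with

$$
\bar D\bar D^\top=\frac1\ell\int_0^\ell\mathsf e^{A\tau}DD^\top\mathsf e^{A^\top\tau}\mathsf d\tau,\qquad \beta^2=3(\Lambda+3)\gamma^2 \tag{9}
$$

has a solution as in Lemma 1. The resulting PC (2) is stabilizing and has gain at most $(\Lambda+4)\gamma$.

The leading terms $2n$ and $\frac2\pi\ln n$ cannot be improved, as Section IV shows.

*Theorem 2:* For every $r>0$, the following hold for controllable and observable plants with $p=q=m=1$, $E=D_3=0$ and $\gamma_\star>0$.

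(a) For each $n\ge1$ and $\theta>\mathsf e$, there is such a plant with $\alpha r=\theta$ and

$$
\frac{\gamma_{\rm pc}}{\gamma_\star}\ge\frac{\ln\theta-1}{\pi+1+(\ln\theta)/(2n)}.
$$

(b) For each $n\ge3$, there is such a plant with $A$ nilpotent and $\gamma_{\rm pc}/\gamma_\star\ge\frac2\pi(\ln n-1)$.

In (b), and in (a) when $n\ge2$, the inequality also holds with $\gamma_{\rm ldsf}$ in place of $\gamma_\star$.

*Corollary 1:* For all $n\ge1$,

$$
2n\le\rho(n,\infty)\le2n+4,\qquad \tfrac2\pi\ln n-\tfrac2\pi\le\rho(n,0)\le\tfrac2\pi\ln n+12.
$$

Moreover, $\rho(n,\theta)/\min\{n,\ln(1+n+\theta)\}$ lies between two positive absolute constants.

*Proof:* The upper bounds follow from (8). The first lower bound is Theorem 2(a) with $\theta\to\infty$, and the second follows from Theorem 2(b) and $\rho\ge1$. For $\theta\ge\mathsf e^2$, the bound in (a) exceeds a constant multiple of $\min\{n,\ln\theta\}$. The last claim follows because $\min\{n,\ln(1+n+\theta)\}\le\ln(1+n)+\min\{n,\ln(1+\theta)\}$. ■

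*Remark 1:* The design does not require knowledge of $\gamma_\star$. When $[C\ \ E]$ has full column rank, a trial value $\gamma$ either produces a PC with gain at most $(\Lambda+4)\gamma$ through (7) and (9), or proves that $\gamma_\star\ge\gamma$. One can therefore bisect on $\gamma$.

*Remark 2:* The output in [1] may also contain delayed states and distributed delays. No bound like (8) holds in that generality. For $\dot x=-x+w$ and $z(t)=u(t)-x(t-r)$, the optimal gain is zero. Controllers (2) and (3) give $u=H(s)x$ with $\deg H\le1$. Such functions cannot converge to $\mathsf e^{-rs}$ on a segment of the imaginary axis, so their gains are bounded away from zero.

### A. Predictors With Dynamical Primary Controllers

One might hope to remove the loss with an integrator or a filter of low order. Let $\gamma_k$ be the infimum of the gain over controllers $u=\mathcal K(s)\hat x$, where $\mathcal K$ is proper, has at most $k$ states, and internally stabilizes $(A,B)$. The next result, proved in Appendix C, shows that a loss bounded independently of $n$ requires $k$ to be proportional to $n$.

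*Theorem 3:* There is an absolute constant $c$ such that, for all $n\ge1$ and $k\ge0$,

$$
\max\Big\{1,\ \frac1{16}\Big\lfloor\frac n{8k+2}\Big\rfloor\Big\}\le\sup\frac{\gamma_k}{\gamma_\star}\le c\Big(1+\frac n{k+1}\Big).
$$

The supremum is over stabilizable IDSs (1) of order $n$ with $p=q=1$ and $\gamma_\star>0$.

### B. Measurement Feedback

Suppose that only $y=C_2x+D_4w$ is measured, with $(C_2,A)$ detectable. The modified Smith predictor feeds

$$
\hat y(t)=y(t)+C_2\mathsf e^{-Ar}\int_{-r}^0\mathsf e^{-A\tau}Bu(t+\tau)\,\mathsf d\tau=C_2\mathsf e^{-Ar}\hat x(t)+D_4w(t)
$$

to a finite-dimensional primary controller. Let $\gamma_{\rm msp}$ be the infimum of the gain over stabilizing primary controllers of order at most $n$. Let $\gamma_{\rm lti}$ be the infimum over all internally stabilizing linear time-invariant controllers $y\mapsto u$, rational or not. The following is proved in Appendix D.

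*Theorem 4:* Every stabilizable and detectable plant satisfies $\gamma_{\rm msp}\le(2\Lambda+3)\gamma_{\rm lti}$. For each $n$, there is a plant of order $n$ with $\gamma_{\rm lti}>0$ and $\gamma_{\rm msp}\ge\frac1{16}\lfloor n/10\rfloor\gamma_{\rm lti}$.

## IV. Extremal Examples

Let $a$ be a monic real polynomial of degree $n$, and let $g\ne0$ be a real solution of $a(\partial)g=0$. Denote by $\Sigma(a,g)$ the IDS in which $A$ is the companion matrix of $a$ with ones on the superdiagonal, $E=D_3=0$, and

$$
B=[0\ \cdots\ 0\ \ 1]^\top,\quad C=[1\ \ 0\ \cdots\ 0],\quad D=[g(0)\ \cdots\ g^{(n-1)}(0)]^\top.
$$

Then $C(sI-A)^{-1}B=1/a(s)$ and $C\mathsf e^{At}D=g(t)$. The control cannot affect $z$ on $[0,r]$, so $\gamma_\star>0$.

The next lemma exhibits the mechanism. After the unavoidable transient $g$, a PC can only add a tail with nonnegative integral, whereas an LDSF can shape the tail on $[r,2r]$ freely.

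*Lemma 2:* The plant $\Sigma(a,g)$ has the following properties.

(i) If $g^{(i)}(r)\ge0$ for $0\le i\le n$, then $\gamma_{\rm pc}\ge\int_0^rg(t)\,\mathsf dt$.

(ii) If $\eta_0\in\mathcal L^1[0,\infty)$ is real and its Hankel operator has norm $\kappa_0$, then

$$
\gamma_\star\le\kappa_0+\int_0^r\big|g(r-\sigma)-(1-\sigma/r)\eta_0(\sigma)\big|\,\mathsf d\sigma. \tag{10}
$$

The same bound holds for $\gamma_{\rm ldsf}$ if $D\notin\operatorname{span}B$.

*Proof:* (i) By (6), the closed-loop impulse response is $g(t)$ on $[0,r]$ and $y(t-r)$ afterwards. Here $y=C\hat x$ is the free response from $\hat x(0)=\mathsf e^{Ar}D$, with $u(0)=0$ in the case of (3).

Let $d(s)=\sum d_is^i$ be the closed-loop characteristic polynomial. It has degree $n$ for (2) and $n+1$ for (3). Its coefficients are positive because it is monic and Hurwitz. Since $CA^iB=0$ for $i\le n-2$, we have $y^{(i)}(0)=g^{(i)}(r)$ for $i<\deg d$. Integrating $d(\partial)y=0$ gives

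$$
d_0\int_0^\infty y(t)\,\mathsf dt=\sum_{i\ge1}d_i\,g^{(i-1)}(r)\ge0.
$$

Thus the closed-loop transfer function is at least $\int_0^rg$ at $s=0$.

(ii) Let $N_0(s)=\int_0^\infty\eta_0(\sigma)\mathsf e^{s\sigma}\mathsf d\sigma$, and take $H\in\mathcal H^\infty$ with $\|N_0+H\|_\infty=\kappa_0$. Since $N_0(\mathsf j\omega)\to0$ at infinity,

$$
\|N_0+H/(1+\epsilon s)\|_\infty\le\kappa_0+o(1)\quad\text{as }\epsilon\downarrow0.
$$

The function on the left is the transform of a signal that equals $\eta_0(-t)$ for $t<0$ and lies in $\mathcal L^2$ for $t>0$. Take the real part of this signal and multiply it by $(1-|t|/r)_+$. Neither operation increases the supremum of the transform, the second being a convolution with the Fejér kernel. Now approximate the part on $(0,r)$ in $\mathcal L^1$. We obtain real functions $h\in C_c^\infty(0,r)$, with Laplace transforms $\hat h$, for which

$$
\Big\|\int_0^rg(t)\mathsf e^{-st}\mathsf dt+\mathsf e^{-rs}\hat h(s)\Big\|_\infty \tag{11}
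$$

exceeds the right side of (10) by as little as we wish.

Fix $h$. In (3), take $X=-\mu$ and place all eigenvalues of $A+BK$ at $-\mu$. Add the term $h_\mu*w$ to $\dot u$, where $h_\mu=(\partial+\mu)^{n+1}h$. This defines a strategy whose impulse response is $g$ on $[0,r]$ and $(h+y_\mu)(t-r)$ afterwards. Here $(\partial+\mu)^{n+1}y_\mu=0$, with initial data $g^{(i)}(r)$ independent of $\mu$. Rescaling time gives $\int_0^\infty|y_\mu|=O(1/\mu)$. The gain therefore tends to (11), which proves (10).

If $D\notin\operatorname{span}B$, choose a row vector $L$ with $LB=0$ and $LD=1$. Then $w=L(\dot x-Ax)$, so

$$
(h_\mu*w)(t)=\int_0^r\big(h_\mu'(\tau)L-h_\mu(\tau)LA\big)x(t-\tau)\,\mathsf d\tau.
$$

Implement the added term in this form. In the characteristic matrix, it changes the last row by a multiple of $L[sI-A,\ -B\mathsf e^{-rs}]$, so the determinant is unchanged. The retarded closed loop is therefore exponentially stable. Finally, approximate the new kernel uniformly by polynomials. By the small gain theorem, stability persists and the gain converges. The resulting controllers have the form (4). ■

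### A. Geometrically Spaced Poles: Proof of Theorem 2(a)

For $\delta>0$, let $\lambda_i=\lambda_0\mathsf e^{i\delta}$ with $\lambda_0>0$ and $1\le i\le n$. Take

$$
a(s)=\prod_{i=1}^n(s-\lambda_i),\qquad \eta_0(\sigma)=\sum_{i=1}^n\lambda_i\mathsf e^{-\lambda_i\sigma},\qquad g(t)=\eta_0(r-t). \tag{12}
$$

The Hankel operator of $\eta_0$ has the same norm as the Gram matrix of the functions $\sqrt{\lambda_i}\mathsf e^{-\lambda_i\sigma}$. The entries of that matrix are $\frac12\operatorname{sech}((i-j)\delta/2)$. Comparing its row sums with an integral gives $\kappa_0\le\frac12+\pi/\delta$. With $S=\sum_i(\lambda_ir)^{-1}$, Lemma 2 yields

$$
\gamma_{\rm pc}\ge\sum_i(1-\mathsf e^{-\lambda_ir})\ge n-S,\qquad \gamma_\star\le\tfrac12+\pi/\delta+S. \tag{13}
$$

Choose $\lambda_0=1/r$ and $\delta=(\ln\theta)/n$. Then $\alpha r=\theta$ and $S\le1/\delta$, which gives the claimed ratio. For $n\ge2$, we have $D\notin\operatorname{span}B$ because $g(0)>0$. ■

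### B. The Chain of Integrators: Proof of Theorem 2(b)

Let $a(s)=s^n$, let $\mathsf T_n$ be the Chebyshev polynomial, and put

$$
\varphi(\xi)=\frac{\mathsf T_n(\xi)-1}{n^2(\xi-1)},\qquad g(t)=\frac tr\cdot\frac{1-\varphi(2t/r-1)}{r-t}.
$$

Since $\varphi(1)=1$, the function $g$ is a polynomial of degree $n-1$. The Taylor coefficients of $\mathsf T_n$ at $1$ are nonnegative, and divided differences at $1$ preserve this property. Hence $g^{(i)}(r)\ge0$ for all $i$.

Let $\eta_0(\sigma)=(1-\varphi(1-2\sigma/r))/\sigma$ on $[0,r]$, and $\eta_0=0$ afterwards. The integral in (10) then vanishes. On $(0,r]$,

$$
0\le\varphi(1-2\sigma/r)\le\min\{1,\ r/(n^2\sigma)\}.
$$

Thus $0\le\eta_0(\sigma)\le1/\sigma$, and Hilbert's inequality gives $\kappa_0\le\pi$. Since $g'(0)\ne0$ and $n\ge3$, we have $D\notin\operatorname{span}B$. Therefore $\gamma_\star\le\gamma_{\rm ldsf}\le\pi$, while

$$
\gamma_{\rm pc}\ge\int_{r/n^2}^r\Big(\frac1\sigma-\frac1r-\frac r{n^2\sigma^2}\Big)\mathsf d\sigma\ge2\ln n-2.\qquad■
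$$

## V. Conclusion and Future Studies

For the IDS (1), the largest possible advantage of a causal controller over predictor feedback is a factor $2n+O(1)$. Without exponentially unstable modes it is $\frac2\pi\ln n+O(1)$. The LDSFs of [1] realize both, so they can outperform every PC by an arbitrarily large factor, but only as the plant order grows. Three questions remain open: the exact value of $\rho(n,\infty)$ in $[2n,2n+4]$, the leading constant under measurement feedback, and whether the upper bound in Theorem 3 holds uniformly in $p$ and $q$.

## Appendix

### A. An Integral Inequality

Kós [15] (see also [16]) proved that $|f(0)|\le2n\|f\|_{\mathcal L^2[0,1]}$ whenever $f(x)=\sum_{i=1}^nc_i\mathsf e^{\mu_ix}$ with $c_i,\mu_i\in\mathbb C$ and $\operatorname{Re}\mu_i\ge0$. By continuity, this extends to repeated exponents. Rescaling and applying it to $\mathsf e^{\alpha x}f(x)$ gives

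$$
|f(x)|^2\le\frac{4n^2\mathsf e^{2\alpha h}}h\int_x^{x+h}|f|^2,\qquad h>0, \tag{14}
$$

for all solutions of $\prod_{i=1}^n(\partial-\mu_i)f=0$ with $\operatorname{Re}\mu_i\ge-\alpha$.

*Lemma 3:* Let $L$ be a matrix with $n$ columns, and let $\kappa$ be the norm of the integral operator with kernel $L\mathsf e^{A(t+\tau)}D$ on $\mathcal L^2[0,\ell]$. Then

$$
\Big\|\int_0^r\min\{1,\tau/\ell\}\,L\mathsf e^{A\tau}D\,\mathsf e^{-s\tau}\mathsf d\tau\Big\|_\infty\le\Lambda\kappa.
$$

*Proof:* Fix $\omega\in\mathbb R$ and complex unit vectors $a,b$. Put $\eta(\sigma)=a^*L\mathsf e^{(A-\mathsf j\omega I)(r-\sigma)}Db$ and $\psi(\sigma)=\min\{1,2-\sigma/\ell\}$. We must show that $|\int_0^r\psi\eta|\le\Lambda\kappa$.

Let $\Gamma$ have kernel $\eta(x+y)$ on $\mathcal L^2[0,\ell]$. Reflection and modulation are unitary, so $\|\Gamma\|\le\kappa$. Also $\operatorname{rank}\Gamma\le n$.

*The bound $2n$.* The singular value decomposition gives $\eta(x+y)=\sum_{i\le n}s_if_i(x)g_i(y)$, with $0\le s_i\le\kappa$ and continuous $f_i,g_i$ of unit norm. Hence

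$$
\int_0^r|\eta|=2\int_0^\ell|\eta(2x)|\,\mathsf dx\le2n\kappa.
$$

*The logarithmic bound.* Let $\phi(\sigma)=(1-|\sigma|/\ell)_+$. On $[0,r]$, we have $\psi-\phi=\ell^{-1}\mathbf 1_{[0,\ell]}*\mathbf 1_{[0,\ell]}$. Testing $\Gamma$ on constants gives

$$
\Big|\int_0^r(\psi-\phi)\eta\Big|\le\kappa. \tag{15}
$$

The function $\phi$ is the Fourier transform of a probability density. Therefore the Hankel operator $\Gamma_\phi$ of $\phi\eta$, whose kernel is supported in $[0,\ell]^2$, is an average of modulated copies of $\Gamma$. Its operator norm and trace norm satisfy

$$
\|\Gamma_\phi\|\le\kappa,\qquad \|\Gamma_\phi\|_{\rm tr}\le n\kappa. \tag{16}
$$

Let $J=\lceil n^2(2+\alpha r)\rceil$ and $\delta=\ell/J$. Following Landau, take $c_i=4^{-i}\binom{2i}i$. These numbers satisfy $\sum_{i=0}^jc_ic_{j-i}=1$, and $c_i^2\le1/(\pi i)$ for $i\ge1$. For $f=\delta^{-1/2}\sum_{i<J}c_i\mathbf 1_{[i\delta,(i+1)\delta)}$, it follows that $(f*f)(\sigma)=\min\{1,\sigma/\delta\}$ on $[0,\ell]$. By (16),

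$$
\Big|\int_0^\ell\min\{1,\sigma/\delta\}\,\phi\eta\,\mathsf d\sigma\Big|\le\kappa\|f\|^2\le\kappa\Big(1+\frac{1+\ln(J-1)}\pi\Big). \tag{17}
$$

It remains to estimate $\eta$ near zero. Every linear combination $f$ of translates of $\eta$ satisfies (14). Taking $h=\ell/(2+\alpha r)$ gives

$$
|f(x)|^2\le M\|f\|^2_{\mathcal L^2[0,\ell]}\quad(0\le x\le\ell/2),\qquad M:=4\mathsf en^2(2+\alpha r)/\ell.
$$

Apply this to the functions in the range of $\Gamma$. By duality, $\|\eta(x+\cdot)\|_{\mathcal L^2[0,\ell]}\le\sqrt M\kappa$. Applying it again to $\eta(x+\cdot)$ gives $|\eta(2x)|\le M\kappa$ for $0\le x\le\ell/2$. Thus

$$
\int_0^\delta(1-\sigma/\delta)|\eta|\,\mathsf d\sigma\le M\kappa\delta/2\le2\mathsf e\kappa. \tag{18}
$$

Add (15), (17) and (18). The result follows from $J-1\le2n^2(1+\alpha r)$ and $2+2\mathsf e+(1+\ln2)/\pi<8$. ■

### B. Proof of Theorem 1

Fix $\gamma>\gamma_\star$ and a strategy with gain below $\gamma$. If $[C\ \ E]$ lacks full column rank, append $\epsilon x$ and $\epsilon v$ to $z$. By Definition 1, the gain of the strategy stays below $\gamma$ for small $\epsilon$, and the gain of a PC can only increase. It therefore suffices to prove the second assertion.

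If $D=0$, then (7) is the linear-quadratic Riccati equation and every PC has gain $|D_3|\le\gamma$. So let $D\ne0$, and choose $\bar D$ in (9) with full column rank. The range of $\mathsf e^{A\tau}D$ lies in that of $\bar D$, so there is a matrix function $G$ with

$$
\mathsf e^{A\tau}D=\bar DG(\tau)\quad(0\le\tau\le\ell),\qquad \frac1\ell\int_0^\ell G(\tau)G(\tau)^\top\mathsf d\tau=I. \tag{19}
$$

*Step 1: Averaged truncations.* Put $S_\tau(\omega)=D_3+\int_0^\tau C\mathsf e^{A\sigma}D\mathsf e^{-\mathsf j\omega\sigma}\mathsf d\sigma$. Since $v=0$ on $[0,r]$, the open-loop operator $w\mapsto z$ on $\mathcal L^2[0,\ell]$ has norm at most $\gamma$. Its adjoint maps $\mathsf e^{\mathsf j\omega t}a$ to $\mathsf e^{\mathsf j\omega t}S_{\ell-t}(\omega)^*a$. Hence

$$
\frac1\ell\int_0^\ell|S_\tau(\omega)^*a|^2\,\mathsf d\tau\le\gamma^2|a|^2\qquad(\omega\in\mathbb R,\ a\in\mathbb C^m). \tag{20}
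$$

*Step 2: Simulation of the delay-free plant.* Let $w_0,\bar w\in\mathcal L^2$ be supported in $[0,\ell]$ and $[\ell,\infty)$, respectively. Define

$$
\begin{aligned}
w_1(t)&=\frac1\ell\int_0^\ell G(\tau)^\top\bar w(t+\tau)\,\mathsf d\tau,\\
x_1(t)&=\frac1\ell\int_0^\ell\!\!\int_0^\tau\mathsf e^{A\sigma}DG(\tau)^\top\bar w(t+\tau-\sigma)\,\mathsf d\sigma\,\mathsf d\tau.
\end{aligned}
$$

Both signals lie in $\mathcal L^2$ and vanish for $t\le0$. By (19),

$$
\|w_1\|\le\|\bar w\|,\qquad \dot x_1=Ax_1+Dw_1-\bar D\bar w.
$$

The map $\bar w\mapsto Cx_1+D_3w_1$ has frequency response $\ell^{-1}\int_0^\ell S_\tau(\omega)G(\tau)^\top\mathsf e^{\mathsf j\omega\tau}\mathsf d\tau$. By (19), (20) and the Cauchy–Schwarz inequality, its norm is at most $\gamma$.

Apply the strategy to $w=w_0+w_1$, and set $\bar x=x-x_1$ and $\bar z=C\bar x+Ev$. Then $\bar x,v\in\mathcal L^2$ and $\bar x(0)=0$. On $[\ell,\infty)$ we have $\bar z=z-Cx_1-D_3w_1$. Consequently,

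$$
\dot{\bar x}=A\bar x+Bv+Dw_0+\bar D\bar w,\qquad \|\bar z\|_{\mathcal L^2[\ell,\infty)}\le\gamma\|w_0\|+2\gamma\|\bar w\|. \tag{21}
$$

The signal $w_1$ anticipates $\bar w$ by at most $\ell$, whereas $v$ lags $w$ by $r$. Thus $\bar w\mapsto v$ is causal. For $w_0=0$ we have $\bar x(\ell)=0$, so Lemma 1 applies on $[\ell,\infty)$ with $\beta_0=2\gamma$.

Fix $\vartheta\in(0,\pi/2)$ and $\beta=3\gamma/\sin\vartheta$, and take $P,K,F$ from Lemma 1. Equation (7) gives

$$
(A+BK)^\top P+P(A+BK)\preceq-(C+EK)^\top(C+EK)\prec0,
$$

so $A+BK$ is Hurwitz. Along $\dot{\bar x}=A\bar x+Bv+\bar D\bar w$, it also gives

$$
\partial(\bar x^\top P\bar x)+|\bar z|^2-\beta^2|\bar w|^2=|E(v-K\bar x)|^2-\beta^2|\bar w-F\bar x|^2. \tag{22}
$$

*Step 3: A bound on $K$.* Let $\kappa$ be the norm in Lemma 3 for $L=EK$. We claim that

$$
\kappa\le\gamma/\cos\vartheta. \tag{23}
$$

The operator has finite rank, so a real $f$ with $\|f\|=1$ attains its norm. Put $w_0(t)=f(\ell-t)$. Then $\xi:=\bar x(\ell)=\int_0^\ell\mathsf e^{A\tau}Df(\tau)\mathsf d\tau$ satisfies $\|EK\mathsf e^{At}\xi\|_{\mathcal L^2[0,\ell]}=\kappa$.

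Let $x^\circ(\ell)=\xi$, and let $x^\circ$ evolve with the matrix $A+\bar DF$ on $[\ell,r]$ and with $A+BK+\bar DF$ on $[r,\infty)$. In Step 2, use the open-loop signal $\bar w=Fx^\circ\in\mathcal L^2[\ell,\infty)$. Since $v=0$ on $[0,r]$, we have $\bar x=x^\circ$ on $[\ell,r]$. Write $a_0=\|EK\bar x\|_{\mathcal L^2[\ell,r]}$ and $b_0=\|\bar w\|$. By (22),

$$
\int_\ell^r\big(|\bar z|^2-\beta^2|\bar w|^2\big)=\xi^\top P\xi-\bar x(r)^\top P\bar x(r)+a_0^2.
$$

On $[r,\infty)$, write $\bar x=x^\circ+\tilde x$ and $v=Kx^\circ+\tilde v$. By (22),

$$
\int_r^\infty\big(|\bar z|^2-\beta^2|\bar w|^2\big)-\bar x(r)^\top P\bar x(r)=\|E(\tilde v-K\tilde x)\|^2-\beta^2\|F\tilde x\|^2.
$$

This identity remains valid when $(\tilde x,\tilde v)$ is multiplied by any real scalar. Comparing the quadratic terms shows that its right side equals $\|C\tilde x+E\tilde v\|^2\ge0$. Adding the two integrals and using (21), we obtain

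$$
a_0^2+\beta^2b_0^2\le\gamma^2(1+2b_0)^2.
$$

Since $\beta>3\gamma$, this forces $b_0<1$. The Cauchy–Schwarz inequality gives $a_0\cos\vartheta+\beta b_0\sin\vartheta\le\gamma(1+2b_0)$, that is,

$$
a_0\cos\vartheta\le\gamma(1-b_0). \tag{24}
$$

For $0\le t\le\ell$,

$$
EK\mathsf e^{At}\xi=EK\bar x(\ell+t)-\int_0^tEK\mathsf e^{A(t-\sigma)}\bar D\bar w(\ell+\sigma)\,\mathsf d\sigma.
$$

By (19), every vector $c$ satisfies $\bar Dc=\int_0^\ell\mathsf e^{A\tau}Df_c(\tau)\mathsf d\tau$, where $f_c=G^\top c/\ell$ has norm $|c|/\sqrt\ell$. Hence $\|EK\mathsf e^{At}\bar Dc\|_{\mathcal L^2[0,\ell]}\le\kappa|c|/\sqrt\ell$. Minkowski's inequality now gives

$$
\kappa\le a_0+\frac\kappa{\sqrt\ell}\int_\ell^r|\bar w|\le a_0+\kappa b_0.
$$

Together with (24) and $b_0<1$, this proves (23).

*Step 4: The predictor loop.* Apply (2) with this $K$ to an arbitrary $w\in\mathcal L^2$. Now define

$$
\bar x(t)=x(t)-\int_0^\ell\Big(1-\frac\tau\ell\Big)\mathsf e^{A\tau}Dw(t-\tau)\,\mathsf d\tau,\qquad \bar w(t)=\frac1\ell\int_0^\ell G(\tau)w(t-\tau)\,\mathsf d\tau.
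$$

Then $\dot{\bar x}=A\bar x+Bv+\bar D\bar w$ and $\bar x(0)=0$, and (19) gives $\|\bar w\|\le\|w\|$. With $\bar z=C\bar x+Ev$, the map $w\mapsto z-\bar z$ has frequency response $\ell^{-1}\int_0^\ell S_\tau(\omega)\mathsf d\tau$. Its norm is at most $\gamma$ by (20). Integrating (22), we find

$$
\|z\|\le\gamma\|w\|+\big(\beta^2\|w\|^2+\|E(v-K\bar x)\|^2\big)^{1/2}. \tag{25}
$$

The derivation of (25) holds for any input. For the PC, (6) gives

$$
E\big(v(t)-K\bar x(t)\big)=-\int_0^r\min\{1,\tau/\ell\}\,EK\mathsf e^{A\tau}Dw(t-\tau)\,\mathsf d\tau. \tag{26}
$$

By Lemma 3 and (23), the gain is at most

$$
\gamma+\gamma\Big(\frac9{\sin^2\vartheta}+\frac{\Lambda^2}{\cos^2\vartheta}\Big)^{1/2}.
$$

For $\tan^2\vartheta=3/\Lambda$, this equals $(\Lambda+4)\gamma$, and $\beta$ takes the value in (9). ■

### C. Proof of Theorem 3

*Upper bound.* We use two results on functions $f$ analytic in the unit disc, with absolute constants $c$.

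- By Peller's trace class theorem [19, Ch. 6], $\|f'\|_{\mathcal H^1}$ is at most $c$ times the trace norm of the Hankel matrix of the nonconstant Taylor coefficients of $f$.
- By Pekarskiĭ's theorem [20], if $f'\in\mathcal H^1$, then for each $i\ge1$ a rational function of degree at most $i$ approximates $f$ on the closed disc within $c\|f'\|_{\mathcal H^1}/i$.

Both transfer to the half-plane by a Möbius map, which preserves degrees and Hankel singular values.

For $k\le2$ or $D=0$, apply Theorem 1. Otherwise, let $i=\lfloor(k-1)/2\rfloor\ge(k+1)/5$, and use Appendix B with $\vartheta=\pi/4$. Thus $\beta=3\sqrt2\gamma$ and $\kappa\le\sqrt2\gamma$. Since $p=q=1$, the function $\eta(\sigma)=|E|K\mathsf e^{A(r-\sigma)}D$ is scalar. Put $N(s)=\int_0^\ell\phi(\sigma)\eta(\sigma)\mathsf e^{s\sigma}\mathsf d\sigma$.

By (16) and the two results above, there is a proper rational $N_i$ of degree at most $i$, with poles in $\operatorname{Re}s>0$, such that $\|N-N_i\|_\infty\le cn\kappa/i$. Its distance to $\mathcal H^\infty$ is at most $\kappa+cn\kappa/i$. Hence a stable rational $H$ of degree at most $i$ satisfies $\|N+H\|_\infty\le\kappa+2cn\kappa/i$.

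Replace $H(s)$ by $(H(s)+\overline{H(\bar s)})/(2+2\epsilon s)$ with $\epsilon$ small. Since $N$ vanishes at infinity, the new $H$ is real, stable and strictly proper, has degree at most $2i+1\le k$, and satisfies

$$
\|N+H\|_\infty\le\gamma+\kappa+2cn\kappa/i.
$$

Apply $u=K\hat x-|E|^{-1}H(s)w$. This adds a delayed copy of the last term to $v-K\bar x$ in (26). By (15),

$$
\|E(v-K\bar x)\|\le(\kappa+\|N+H\|_\infty)\|w\|.
$$

Now (25) gives the asserted bound on the gain.

It remains to realize this controller from $\hat x$. Write $u=K\hat x+C_h\zeta$ with $\dot\zeta=A_h\zeta+B_hw$, where $A_h$ is Hurwitz of size at most $k$. Choose a row $L$ with $L\mathsf e^{Ar}D=1$. By (6), the variable $\zeta_1=\zeta-B_hL\hat x$ obeys

$$
\dot\zeta_1=A_h(\zeta_1+B_hL\hat x)-B_hL(A\hat x+Bu).
$$

This gives a proper controller driven by $\hat x$ with at most $k$ states. The closed-loop eigenvalues are those of $A+BK$ and $A_h$.

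*Lower bound.* We first prove an interpolation estimate.

*Lemma 4:* Let $\lambda_i=\mathsf e^i$ and $a(s)=\prod_{i=1}^n(s-\lambda_i)$. Let $R=b/(ad)$, where $b,d$ are real polynomials, $d$ is monic and Hurwitz, and $\deg b\le n-1+k$. If $R$ has residue $-\lambda_i$ at each $\lambda_i$, then

$$
\|R\|_\infty\ge\frac J{3\sqrt2},\qquad J:=\Big\lfloor\frac n{8k+2}\Big\rfloor.
$$

*Proof:* Assume $J\ge1$. The numbers $b(\lambda_i)=-\lambda_id(\lambda_i)a'(\lambda_i)$ alternate in sign. Hence $b=b_0b_1$, where $b_0$ is monic with $n-1$ zeros interlacing the $\lambda_i$, and $\deg b_1\le k$. By interlacing and the residue condition,

$$
\frac{b_0(s)}{a(s)}=\sum_i\frac{m_i\lambda_i}{s-\lambda_i},\qquad m_i=\frac{d(\lambda_i)}{|b_1(\lambda_i)|}>0.
$$

For $\omega>0$, put $t_i=\lambda_i/\omega$. The numbers $\lambda_i/(\mathsf j\omega-\lambda_i)$ lie in one quadrant and satisfy $|\operatorname{Re}|+|\operatorname{Im}|\ge\min\{1,t_i\}$. Also $|d(\mathsf j\omega)|\le d(\omega)$. Therefore

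$$
|R(\mathsf j\omega)|\ge\frac1{\sqrt2}\sum_i\min\{1,t_i\}\frac{d(\lambda_i)}{d(\omega)}\frac{|b_1(\mathsf j\omega)|}{|b_1(\lambda_i)|}. \tag{27}
$$

We choose $\omega=\mathsf e^x$ away from the zeros of $b_1$. For each such zero $\zeta$, let $\epsilon_\zeta(x)=\min\{1,\mathsf e^{J-|x-\ln|\zeta||}\}$, with $\epsilon_\zeta=0$ if $\zeta=0$. Each of these functions has integral at most $2J+2\le4J$. Since $n-2J\ge8kJ$, some $x\in[J,n-J]$ satisfies $\sum_\zeta\epsilon_\zeta(x)\le\frac12$.

Let $\nu$ be the number of zeros with $|\zeta|<\omega$. For $|i-x|\le J$, estimating each linear factor gives

$$
\frac{|b_1(\mathsf j\omega)|}{|b_1(\lambda_i)|}\ge t_i^{-\nu}\prod_\zeta\frac{1-\epsilon_\zeta}{1+\epsilon_\zeta}\ge t_i^{-\nu}\,\frac{1-\sum\epsilon_\zeta}{1+\sum\epsilon_\zeta}\ge\frac{t_i^{-\nu}}3.
$$

Moreover, $d(\lambda_i)/d(\omega)=\sum_j\pi_jt_i^j$, where the weights $\pi_j=d_j\omega^j/d(\omega)$ are positive and sum to one. So (27) becomes

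$$
|R(\mathsf j\omega)|\ge\frac1{3\sqrt2}\sum_j\pi_j\sum_{x-J<i\le x+J}\min\{1,t_i\}\,t_i^{\,j-\nu}.
$$

If $j\ge\nu$, each of the $J$ indices $i>x$ contributes at least one to the inner sum. If $j\le\nu-1$, each of the $J$ indices $i\le x$ does. ■

Take the plant (12) with $\lambda_0=\delta=1$. By (13), $\gamma_\star\le\pi+\frac12+o(1)$ as $r\to\infty$.

For a stabilizing $\mathcal K$ with at most $k$ states, (6) shows that the transfer function from $w$ to $u$ is strictly proper. It thus equals $b/d$ with $d$ Hurwitz and $\deg b\le n+k-1$. The closed-loop transfer function is

$$
T(s)=\sum_i\frac{\lambda_i\mathsf e^{-\lambda_ir}}{s-\lambda_i}+\mathsf e^{-rs}\frac{b(s)}{a(s)d(s)}. \tag{28}
$$

It has no pole at $\lambda_i$, so $b/(ad)$ has residue $-\lambda_i$ there. By Lemma 4, $\gamma_k\ge J/(3\sqrt2)-\sum_i\mathsf e^{-\lambda_ir}$. Let $r\to\infty$ and use $3\sqrt2(\pi+\frac12)<16$. The remaining lower bound is $\gamma_k\ge\gamma_\star$. ■

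### D. Proof of Theorem 4

By [10], the closed-loop transfer functions of the internally stabilizing controllers are exactly

$$
T=T_0+\mathsf e^{-rs}(T_1+T_2QT_3),\qquad Q\in\mathcal H^\infty,
$$

where $T_0(s)=D_3+\int_0^rC\mathsf e^{A\tau}D\mathsf e^{-s\tau}\mathsf d\tau$. The stable rational matrices $T_1,T_2,T_3$ are the Youla data of the delay-free plant in (6), with regulated output $C\hat x+Eu$ and measurement $\hat y$.

*Upper bound.* Fix $Q$ and let $\gamma=\|T\|_\infty$. The open-loop operator $w\mapsto z$ on $\mathcal L^2[0,r]$ has norm at most $\gamma$. Restricting its inputs to $[0,\ell]$ and its outputs to $[\ell,r]$ shows that $\kappa\le\gamma$ in Lemma 3 with $L=C$. The function $T_0$ is the sum of the integral in that lemma and $\ell^{-1}\int_0^\ell S_\tau\mathsf d\tau$. By (20),

$$
\|T_0\|_\infty\le(\Lambda+1)\gamma,\qquad\text{so}\qquad\|T_1+T_2QT_3\|_\infty\le(\Lambda+2)\gamma.
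$$

Transfer these functions to the unit disc and replace $Q(\zeta)$ by $Q(t\zeta)$ with $t\uparrow1$. The $T_i$ are continuous on the closed disc, so the last norm increases by at most $o(1)$. Truncating the Taylor series of $Q(t\zeta)$ then gives a rational parameter.

Thus finite-dimensional controllers achieve every level above $(\Lambda+2)\gamma$ for the delay-free plant. By [21], a strict $\mathcal H^\infty$ bound achieved by a finite-dimensional controller is also achieved by one whose order is at most that of the plant. Adding $T_0$ back gives $\gamma_{\rm msp}\le(2\Lambda+3)\gamma$.

*Lower bound.* Use the plant (12) with $\lambda_0=\delta=1$. Its pair $(A,D)$ is controllable, so we may take $D_4=0$ and choose $C_2$ with $C_2(sI-A)^{-1}D=1/a(s)$. Then $(C_2,A)$ is observable, and the transfer function from $w$ to $\hat y$ is $1/a$.

For a primary controller of order at most $n$ with numerator $b$, the closed-loop transfer function from $w$ to $u$ is therefore $b/d$, with $\deg b\le n$. Equation (28) and Lemma 4 with $k=1$ give $\gamma_{\rm msp}\ge\lfloor n/10\rfloor/(3\sqrt2)-o(1)$ as $r\to\infty$.

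For this plant, $T_1$ is strictly proper and $T_2T_3=\pm1/d_1$ with $d_1$ Hurwitz of degree $2n$. Take $h$ as in (11) and $Q=\pm d_1(\hat h-T_1)/(1+\epsilon s)^{2n}$. As $\epsilon\downarrow0$, $T$ converges uniformly to $T_0+\mathsf e^{-rs}\hat h$. Hence $0<\gamma_{\rm lti}\le\pi+\frac12+o(1)$, and the claim follows for large $r$. ■
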